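# Hard Scaled Relative Graph Separation Does Not Imply Well-Posedness, Even for Stable Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard scaled relative graph (SRG) separation theorem assumes that the feedback loop is well-posed. We ask whether this assumption can be dropped when both open-loop systems are time-invariant and stable, that is, of finite incremental gain. In continuous time it cannot. We construct single-input single-output nonlinear systems of this kind whose unity feedback loops have arbitrarily large hard stability margins and, for a generic input, no solution on any interval $[0,T]$. The examples come from a result of independent interest: $n$ signals can be merged into one, and recovered exactly and without delay, by stable time-invariant nonlinear systems. The product of the two incremental gains can be polynomial in $n$ and is never less than $2n-1$. If both stable time-invariant open-loop systems are also continuously Fréchet differentiable on $\mathcal L_2$, hard separation does imply well-posedness.

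**Index Terms.** Scaled relative graph, well-posedness, graph separation, time invariance, incremental gain, multiplexing.

## I. Introduction

Input-output analysis of a feedback loop has two parts: showing that the loop equations have solutions, and bounding those solutions [1], [2]. The classical incremental theorems for stable systems do both. A small-gain condition gives solutions by the contraction principle, and a strict passivity condition gives them by the theory of monotone operators.

The scaled relative graph (SRG) [3], [4] represents such conditions in the complex plane. Chen, Khong and Sepulchre [5] distinguish the original *soft* SRG, computed over the whole time axis, from the *hard* SRG, computed over all finite horizons. Their hard separation theorem needs no homotopy, but it assumes well-posedness.

For stable systems, soft separation along a homotopy is known to provide solutions under a chord condition [6, Cor. 1]. Krebbekx et al. [7] identify the need to assume well-posedness as a drawback of hard SRGs, and remove it for rational single-input single-output (SISO) linear time-invariant (LTI) loops. The more recent separation results in [8] and [9] retain the assumption.

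Some restriction is needed to remove it, since a discontinuous element such as a relay can leave a loop without solutions. The natural question is therefore the following.

*If two stable time-invariant systems have separated hard SRGs, is their feedback loop well-posed?*

There are good reasons to expect so. Hard separation makes the return difference injective with closed range on every horizon. In discrete time each horizon is finite-dimensional, so invariance of domain gives surjectivity. In continuous time the same dimension count applies to LTI systems, one complex frequency at a time.

In this paper, we show that the answer is no. The reason is that stable time-invariant nonlinear systems need not respect the number of channels. We build such a system with two inputs and one output that has a causal, stable, time-invariant left inverse. Setting one input to zero gives a SISO system that expands all increments on all horizons and has nowhere dense range. The proof in [5] sorts trajectories into small-gain, large-gain and phase cases, and our example lies entirely in the large-gain case.

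Section II fixes notation. Section III states the multiplexing theorem and proves a lower bound on its gain. Section IV answers the question, gives a positive result for smooth systems, and discusses earlier work. Section V concludes, and the Appendix contains the construction.

## II. Notation and Preliminaries

We follow [5], except that systems need not be square. Let $\mathcal L_2^n$ be the space of square-integrable signals $[0,\infty)\to\mathbb R^n$, with norm $\|\cdot\|$, and let $\mathcal L_{2e}^n$ be its extended space. The norm and inner product on $[0,T]$ are $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$. Signals are extended by zero to negative times, and $\Delta$ denotes the difference of two trajectories.

A *system* is a causal map $\boldsymbol P$ between extended spaces with $\boldsymbol P0=0$. It is *time-invariant* if it commutes with every delay $(\boldsymbol S_\tau u)(t)=u(t-\tau)$, $\tau\ge0$. It is *stable* if it maps $\mathcal L_2$ into $\mathcal L_2$ with finite Lipschitz constant $\|\boldsymbol P\|_{\mathrm I}$. Causality then gives
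$$\|\Delta(\boldsymbol Pu)\|_T\le\|\boldsymbol P\|_{\mathrm I}\|\Delta u\|_T\qquad\text{for all }T>0.\tag{1}$$
A causal Lipschitz map on $\mathcal L_2$ that fixes $0$ extends uniquely to a stable system.

For signals $u,y$ that are nonzero on $[0,T]$, put
$$z_T(u,y)=\frac{\|y\|_T}{\|u\|_T}\exp\Big(j\arccos\frac{\langle u,y\rangle_T}{\|u\|_T\|y\|_T}\Big).$$
The *hard SRG* of a square system $\boldsymbol P:u\mapsto y$, denoted $\mathrm{SRG}_e(\boldsymbol P)$, consists of all points $z_T(\Delta u,\Delta y)$, $0<T<\infty$, and their conjugates. The *inverse hard SRG*, $\mathrm{SRG}_e^\dagger(\boldsymbol P)$, uses $z_T(\Delta y,\Delta u)$. The *soft SRG*, $\mathrm{SRG}(\boldsymbol P)$, uses $\mathcal L_2$ trajectories and $T=\infty$.

The feedback system $\boldsymbol P\#\boldsymbol C$ is given by
$$d_1=u_1-\boldsymbol Cu_2,\qquad d_2=u_2-\boldsymbol Pu_1.\tag{2}$$
It is *well-posed* if the map $\boldsymbol F:(u_1,u_2)\mapsto(d_1,d_2)$ has a causal inverse on the extended space. Its *hard stability margin* is
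$$\mathrm{sm}_e(\boldsymbol P\#\boldsymbol C)=\operatorname{dist}\big(\mathrm{SRG}_e(\boldsymbol P),\mathrm{SRG}^\dagger_e(\boldsymbol C)\big).$$
By [5, Th. 1], if the loop is well-posed, $\boldsymbol P$ is stable and this margin is positive, then the loop with $d_2=0$ is stable.

## III. Time-Invariant Multiplexers

**Definition 1 (Multiplexer).** An *$n$-channel multiplexer* is a pair of stable systems $\boldsymbol M:\mathcal L_{2e}^n\to\mathcal L_{2e}^1$ and $\boldsymbol N:\mathcal L_{2e}^1\to\mathcal L_{2e}^n$ with $\boldsymbol N\boldsymbol M=\boldsymbol I$. It is time-invariant if both systems are. Its *distortion* is $\|\boldsymbol M\|_{\mathrm I}\|\boldsymbol N\|_{\mathrm I}$.

We scale the intermediate signal so that $\|\boldsymbol N\|_{\mathrm I}=1$. By (1), a multiplexer with distortion at most $L$ then satisfies
$$\|\Delta u\|_T\le\|\Delta(\boldsymbol Mu)\|_T\le L\|\Delta u\|_T\qquad\text{for all }T>0.\tag{3}$$

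### A. Existence

For $n\ge2$ there is no LTI multiplexer, because a $1\times n$ transfer matrix has no left inverse. Nonlinearity removes this obstruction.

**Theorem 1 (Time-Invariant Multiplexing).** There is a constant $L$ such that, for every $n\ge2$, there exists a time-invariant $n$-channel multiplexer with distortion at most $L^{\lceil\log_2n\rceil}$.

*Proof:* See the Appendix. ∎

The construction splits the input into octaves, modulates each octave onto carriers in disjoint frequency windows, and decodes by envelope detection. Time invariance forbids an external oscillator, so the carriers must be generated by the input. The basic device is $e^{j\varrho q(t)}$, where $q$ is a filtered copy of the input. The constant $\varrho$ is selected from a fine geometric grid so that the instantaneous frequency $\varrho q'(t)$ lies in the assigned window.

The difficulty is that $q$ may stall or oscillate too quickly. We therefore use countably many candidates for $q$ and switch among them with finite incremental gain.

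### B. A Lower Bound on the Distortion

**Theorem 2.** Every time-invariant $n$-channel multiplexer has distortion at least $2n-1$.

*Proof:* Let (3) hold, let $T=\pi/2$, and put $u_b(t)=b\sin t$ for unit vectors $b\in\mathbb R^n$. Then $\|u_b'\|_T=\|u_b\|_T=\sqrt\pi/2$. By time invariance, $y_b=\boldsymbol Mu_b$ satisfies
$$\|\boldsymbol S_\tau y_b-y_b\|_T\le L\|\boldsymbol S_\tau u_b-u_b\|_T\le L\tau\sqrt\pi/2\qquad(\tau>0).$$
Hence $y_b$ belongs to the Sobolev space $H^1(-\infty,T)$, with $y_b(0)=0$ and $\|y_b'\|_T\le L\sqrt\pi/2$.

The map $b\mapsto y_b-y_{-b}$ is continuous and odd. By the Borsuk–Ulam theorem, some $y=y_b-y_{-b}$ is orthogonal on $[0,T]$ to $\sin(2i-1)t$ for $i=1,\dots,n-1$.

The functions $\sin(2i-1)t$, $i\ge1$, form an orthogonal basis on $[0,T]$. So do the functions $\cos(2i-1)t$, with the same norms. Integration by parts gives
$$\langle y',\cos(2i-1)t\rangle_T=(2i-1)\langle y,\sin(2i-1)t\rangle_T,$$
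so $\|y'\|_T\ge(2n-1)\|y\|_T$. Finally, $\|y'\|_T\le L\sqrt\pi$, while $\|y\|_T\ge\sqrt\pi$ by (3). ∎

## IV. Hard SRG Separation and Well-Posedness

Throughout this section, $\boldsymbol M$ is the two-channel system of Theorem 1, scaled to satisfy (3).

### A. Separation Without Solutions

**Theorem 3 (Failure of Well-Posedness).** Let $\boldsymbol C$ be a stable SISO system such that, for some $\epsilon>0$,
$$\|\Delta(\boldsymbol Cu)\|_T\ge\epsilon\|\Delta u\|_T$$
for all inputs and all $T>0$; for example, $\boldsymbol C=\boldsymbol I$. For $\lambda>1/\epsilon$, define $\boldsymbol Pu=\lambda\boldsymbol M(u,0)$. Then:

(i) $\boldsymbol P$ is SISO, stable and time-invariant, and $\mathrm{sm}_e(\boldsymbol P\#\boldsymbol C)\ge\lambda-1/\epsilon$.

(ii) For each $T>0$, the inputs $d_1\in\mathcal L_2$ for which (2) with $d_2=0$ has a solution on $[0,T]$ form a closed nowhere dense set.

Consequently, for a dense $G_\delta$ set of inputs $d_1\in\mathcal L_2$, the loop with $d_2=0$ has no solution on any interval $[0,T]$.

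*Proof:* By (3), $\mathrm{SRG}_e(\boldsymbol P)$ lies in the annulus $\lambda\le|z|\le\lambda L$. By hypothesis, $\mathrm{SRG}_e^\dagger(\boldsymbol C)$ lies in the disk $|z|\le1/\epsilon$. This proves (i).

For (ii), define the Lipschitz map $\boldsymbol G(u,h)=u-\boldsymbol C(\lambda\boldsymbol M(u,h))$ on pairs of signals on $[0,T]$. The loop has a solution on $[0,T]$ exactly when $d_1$, restricted to that interval, lies in the range of $\boldsymbol G(\cdot,0)$. By (3),
$$\|\Delta\boldsymbol G(u,h)\|_T\ge(\epsilon\lambda-1)\|(\Delta u,\Delta h)\|_T.$$
Thus $\boldsymbol G$ is injective and $\boldsymbol G(\cdot,0)$ has closed range. By injectivity, $\boldsymbol G(u,h)$ lies outside this range whenever $h\ne0$. It tends to $\boldsymbol G(u,0)$ as $h\to0$, so the range has empty interior.

Restriction to $[0,T]$ is continuous and open, which gives (ii). The last assertion follows from Baire's theorem with $T=1,\frac12,\frac13,\dots$. ∎

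Theorem 3 is consistent with [5, Th. 1]. It shows that the well-posedness hypothesis of that theorem cannot be deduced from stability, time invariance and a large margin.

### B. Smooth Systems

The next result shows that any such example must lack smoothness. Its hypothesis is strong, but it covers all stable multivariable LTI systems, rational or not.

**Proposition 1.** Let $\boldsymbol P$ and $\boldsymbol C$ be square, stable, time-invariant, and continuously Fréchet differentiable on $\mathcal L_2^n$. If $\mathrm{sm}_e(\boldsymbol P\#\boldsymbol C)\ge m>0$, then $\boldsymbol P\#\boldsymbol C$ is well-posed and $\boldsymbol F^{-1}$ is stable.

*Proof:* Let $\boldsymbol P'$ and $\boldsymbol C'$ be the derivatives at arbitrary points $u_1$ and $u_2$. They are causal. Fix $h$ and $T$, and put $x=\boldsymbol P'h$ and $y=\boldsymbol C'x$.

If $\|y\|_T\ne0$, the points $z_1=z_T(h,x)$ and $z_2=z_T(y,x)$ are limits of points of $\mathrm{SRG}_e(\boldsymbol P)$ and $\mathrm{SRG}^\dagger_e(\boldsymbol C)$, so $|z_1-z_2|\ge m$. Decomposing $h$ and $y$ along and orthogonally to $x$ gives
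$$\|h-y\|_T\ge\|x\|_T\Big|\frac1{z_1}-\frac1{z_2}\Big|=\frac{|z_1-z_2|}{|z_2|}\|h\|_T\ge m_0\|h\|_T,\qquad m_0=\frac m{m+\|\boldsymbol P\|_{\mathrm I}}.$$
The resulting bound also holds if $\|y\|_T=0$. Thus $\boldsymbol I-\boldsymbol C'\boldsymbol P'$ is bounded below by $m_0$ on every horizon.

At $u_1=u_2=0$ this operator is LTI, with a square transfer matrix $G\in\mathcal H_\infty$. For $\operatorname{Re}s>0$ and $b\in\mathbb C^n$, its complexification maps $be^{st}$ to $G(s)be^{st}$ plus an $\mathcal L_2$ transient. Letting $T\to\infty$ gives $|G(s)b|\ge m_0|b|$. Hence $G^{-1}\in\mathcal H_\infty$ and the operator is invertible.

Norm continuity and the uniform lower bound extend invertibility to all $(u_1,u_2)$. The lower bound on every horizon makes each inverse causal. Therefore the derivative of $\boldsymbol F$ has a uniformly bounded causal inverse everywhere.

A $C^1$ map between Banach spaces whose derivatives have uniformly bounded inverses is a diffeomorphism, by the Hadamard–Lévy theorem [10]. Integrating the derivative of $\boldsymbol F^{-1}$ along segments shows that $\boldsymbol F^{-1}$ is Lipschitz and causal. It therefore extends to the extended space. ∎

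### C. Connections Between Soft and Hard SRGs

For a stable rational SISO LTI system, the hard SRG is the soft SRG together with the region encircled by the Nyquist plot [7, Th. 3]. Each component of the complement of the closed soft SRG is thus filled completely or not at all. This fails for nonlinear systems.

**Corollary 1.** There is a stable time-invariant SISO system $\boldsymbol P$ and a connected component of $\mathbb C\setminus\operatorname{cl}\mathrm{SRG}(\boldsymbol P)$ that meets $\mathrm{SRG}_e(\boldsymbol P)$ but is not contained in its closure.

*Proof:* Take $\boldsymbol Pu=\boldsymbol M(u,\lambda\boldsymbol S_1u)$ with $\lambda>L$. By (3), the soft SRG misses the disk $|z|<\lambda$ and the hard SRG misses the disk $|z|<1$. On horizons $T\le1$ the second input vanishes, so the hard SRG contains points with $|z|\le L$. The component containing $0$ has the stated properties. ∎

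### D. Relations with Existing Results

The closest precedent for Theorem 1 is the similarity theory of continuous nests, due to Andersen, Larson and Davidson [11]–[13]. For complex signals, it yields a causal linear isomorphism from $\mathcal L_2^n$ onto $\mathcal L_2^1$ with a causal inverse and condition number arbitrarily close to one. Multiplexing by *time-varying* systems is therefore known, and the argument for Theorem 3 applies to those systems too. Our contribution is time invariance, which excludes both linear multiplexers and distortion near one; see Table I.

| Class of systems | Infimal distortion for $n\ge2$ channels |
|---|---|
| LTI | no multiplexer exists |
| Linear time-varying, complex signals [11]–[13] | $1$ |
| Nonlinear time-invariant (Theorems 1 and 2) | between $2n-1$ and $n^{O(1)}$ |

*Table I. Causal multiplexing in continuous time.*

Lossless causal compression of vector signals into scalar ones is studied in [14] for periodic signals. Theorem 1 places no restriction on the input.

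Several ingredients of our proofs are classical. Dyadic filter banks, frequency division and envelope detection are standard. Letting a signal supply its own timing is the idea behind time encoding machines [15] and marker constructions in topological dynamics [16]. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [17]. The new step is Lemma 1 below, which produces signal-generated carriers with global incremental bounds.

## V. Conclusion and Future Work

In continuous time, hard SRG separation does not imply existence of solutions, even for stable time-invariant SISO systems with an arbitrarily large margin. The cause is that such systems can have stable causal left inverses without being surjective. For stable time-invariant systems, continuous Fréchet differentiability restores the implication.

Our system is infinite-dimensional, and no attempt was made to keep $L$ small. We have not determined the optimal growth of the distortion in $n$, or whether a time-invariant example as in Theorem 3 can have its hard SRG in an annulus whose radii have ratio arbitrarily close to one.

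## Appendix

The construction has two parameters, $K\ge1$ and $\Lambda\ge1$, both powers of two. We write $X\lesssim Y$ for $X\le CY$, and $X\lesssim_kY$ for $X\le C^{k+1}Y$. Here $C$ is independent of $k$, $K$, $\Lambda$, time and the signals. The symbol $|\cdot|$ also denotes the $\ell_2$ norm.

### A. Carriers Generated by the Signal

For smooth $v:\mathbb R\to\mathbb R$, put
$$[v](t)=\sup_{i\ge0}\,2^{-i^2}\max_{|\sigma|\le3}|v^{(i)}(t+\sigma)|,$$
and let $\mathcal V$ be the linear space of those $v$ for which $[v]$ is bounded. For each *level* $k\ge0$, set
$$\mu_k=4^{k^2},\quad b_k=2-2^{-k},\quad\delta_k=16^{-k-10},\quad\kappa_k=2^{(k+9)^2}/\mu_k,\quad\Omega_k=K\Lambda^k.$$
The sequence $\kappa_k$ decays faster than any exponential. For $k\le i\le k+8$,
$$\delta_k\,\mu_{i+1}/\mu_i\le1/64,\qquad b_i+2\delta_k\le b_{i+1}.\tag{4}$$

A *clock* of level $k$ is a pair $c=(k,\sigma)$ with $\sigma\in\delta_k\mathbb Z\cap[-b_k,b_k]$. We list the clocks in order of nondecreasing level. The number of clocks of level at most $k$ is $\lesssim_k1$.

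A *label* is a triple $a=(c,\iota,\pm)$ with $\iota\in\{0,1\}$, and its level is that of $c$. Suppose that each label of level $k$ is assigned a frequency $\omega_a\in[\Omega_k,2\Omega_k]$, and write $D_a=\frac{d}{dt}-j\omega_a$.

**Lemma 1.** There are maps $v\mapsto w_a$ from $\mathcal V$ to $C^\infty(\mathbb R;\mathbb C)$ that commute with translations, send $0$ to $0$, and have the following properties at every $t$. Here $w=(w_a)_a$, and $w_\pm$ collects the labels with the given sign.

(i) $|w_+(t)|-|w_-(t)|=2v'(t)$.

(ii) $|\Delta w(t)|\le C_\Lambda K\,[\Delta v](t)$, where $C_\Lambda$ depends only on $\Lambda$.

(iii) $|D_a^8\Delta w_a(t)|\lesssim_k\Omega_k^5\,[\Delta v](t)$ for each label $a$ of level $k$.

In particular, by (ii), $w(t)$ depends only on the restriction of $v$ to $[t-3,t+3]$.

*Proof:* Fix $h\in\mathcal V$. For a quantity $X$ depending on $v$, let
$$\partial X=\limsup_{\tau\to0}\frac{|X[v+\tau h]-X[v]|}{|\tau|}.$$
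This obeys the usual product and chain inequalities. If $\partial X\le B$ at every $v\in\mathcal V$, then $|X[v+h]-X[v]|\le B$. It therefore suffices to prove (ii) and (iii) with $\partial$ on the left and $[h](t)$ on the right.

*Step 1: Dominant levels.* Define
$$r_i(t)=\mu_i^{-1}\max_{|\sigma|\le b_i}|v^{(i+1)}(t+\sigma)|,\qquad Q_k(t)=\max_{k\le i\le k+8}r_i(t).$$
Call $k$ a *peak* at $t$ if $r_k(t)>0$ and $r_k(t)\ge r_i(t)$ for $k\le i\le k+9$. Since $r_i(t)\to0$ as $i\to\infty$, a peak exists whenever $Q_0(t)>0$. Moreover,
$$Q_0(t)\le Q_k(t)\quad\text{if no level below $k$ is a peak at }t.\tag{5}$$
Indeed, if $\max_{i\le k+8}r_i(t)$ were positive and attained at some $i<k$, that $i$ would be a peak.

*Step 2: Gates.* For a clock $c=(k,\sigma)$, put
$$q_c(t)=\mu_k^{-1}v^{(k)}(t+\sigma),\qquad p_c=q_c'.$$
The definitions and (4) give
$$|p_c|\le Q_k,\qquad\delta_k|p_c'|\le Q_k/64,\qquad|p_c^{(l)}|\lesssim_kQ_k\quad(l\le8).\tag{6}$$

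Let $Q_k^*(t)=\max_{|t'-t|\le\delta_k}Q_k(t')$ and $\chi(x)=\min\{1,\max\{0,4x-1\}\}$. Fix a smooth probability density $\rho$ supported in $[-\frac12,\frac12]$, and let $\rho_k(t)=\delta_k^{-1}\rho(t/\delta_k)$. With the convention $0/0=0$, define the smooth function
$$\alpha_c=\frac\pi2\,\rho_k*\chi\big(|p_c|/Q_k^*\big).$$
It has three properties.

**(a)** *If $t\in\operatorname{supp}\alpha_c$, then $p_c(t)\ne0$ and $|p_c(t)|\ge Q_k(t)/8$.*

Some $t'$ with $|t'-t|\le\delta_k$ has $|p_c(t')|>Q_k^*(t')/4>0$. By (6), $|p_c(t)|\ge Q_k^*(t')/8$, and $Q_k^*(t')\ge Q_k(t)$.

**(b)** *For $l\le8$, we have $|\alpha_c^{(l)}|\lesssim_k1$. If $Q_k(t)>0$, then $\partial\alpha_c^{(l)}(t)\lesssim_k\kappa_k[h](t)/Q_k(t)$.*

Let $|t'-t|\le\delta_k$. Replacing $v$ by $v+\tau h$ changes each of $p_c(t')$ and $Q_k^*(t')$ by at most $\kappa_k|\tau|[h](t)$. The ratio $|p_c|/Q_k^*$ lies in $[0,1]$ for both signals, so at $t'$ it changes by at most
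$$2\kappa_k|\tau|[h](t)/Q_k^*(t')\le2\kappa_k|\tau|[h](t)/Q_k(t).\tag{7}$$
Both claims follow by placing the time derivatives on $\rho_k$.

**(c)** *If $k$ is a peak at $t$, some clock $c$ of level $k$ has $\alpha_c=\pi/2$ on $[t-\delta_k/2,t+\delta_k/2]$. This remains true for $v+\tau h$ when $|\tau|$ is small.*

Put $r=r_k(t)$. For $k\le i\le k+8$, the derivative of $\mu_i^{-1}v^{(i+1)}$ is bounded by $r/(64\delta_k)$ on $[t-b_{i+1},t+b_{i+1}]$. By (4), it follows that $Q_k^*\le33r/32$ on $[t-\delta_k,t+\delta_k]$. Choose $\sigma$ within $\delta_k$ of a point attaining the maximum in $r_k(t)$. Then $|p_c|\ge31r/32$ on the same interval. The ratio $|p_c|/Q_k^*$ is thus at least $31/33$ there, and by (7) it stays above $1/2$ for small $|\tau|$.

Now define the gates
$$G_c=\sin\alpha_c\prod_{c'<c}\cos\alpha_{c'}.$$
By telescoping, $\sum_cG_c^2\le1$. By (c), equality holds wherever $Q_0>0$.

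*Step 3: Envelopes.* Put
$$f_\pm=\rho*\Big(\max_{|\sigma|\le1/2}|v'(\cdot+\sigma)|\Big)\pm v'.$$
The first term is at least $|v'|$. Hence $f_\pm\ge0$ and $f_+-f_-=2v'$. Since $b_0=1$,
$$|f_\pm^{(l)}(t)|\lesssim Q_0(t),\qquad\partial f_\pm^{(l)}(t)\lesssim[h](t)\qquad(l\le8).\tag{8}$$

*Step 4: Carriers.* Fix a real $\zeta\in C_c^\infty(-1,1)$ with $\sum_{m\in\mathbb Z}\zeta(x-m)^2=1$. For $a=(c,\iota,\pm)$ of level $k$, let $\beta=\Omega_k^{-1/2}$. Where $p_c\ne0$, define
$$E_a=\sum_{m\equiv\iota\ (\mathrm{mod}\ 2)}\zeta(x_m)e^{j\theta_m},\qquad x_m=\frac{\log|p_c|}\beta-m,\qquad\theta_m=\omega_ae^{-m\beta}\operatorname{sgn}(p_c)\,q_c.$$
Locally at most one term is nonzero, and $|E_{(c,0,\pm)}|^2+|E_{(c,1,\pm)}|^2=1$.

Consider one term and drop the index $m$. With $\lambda_l=(\log|p_c|)^{(l)}$, we have
$$x'=\lambda_1/\beta,\qquad\theta'-\omega_a=\varphi(x)/\beta,\qquad\text{where }\varphi(x)=\beta\omega_a(e^{\beta x}-1).$$
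Since $\beta\le1$ and $\beta^2\omega_a\le2$, the function $\varphi$ and all its derivatives are bounded by $2e$ on $[-1,1]$. Induction gives
$$D_a^i\big(\zeta(x)e^{j\theta}\big)=\beta^{-i}F_i(x,\lambda_1,\dots,\lambda_i)e^{j\theta},$$
where $F_0=\zeta$ and, with subscripts denoting partial derivatives,
$$F_{i+1}=\lambda_1(F_i)_x+j\varphi F_i+\beta\sum_{l=1}^i\lambda_{l+1}(F_i)_{\lambda_l}.$$
For $i\le8$, $F_i$ is a polynomial of degree at most $i$ in the $\lambda_l$. Its coefficients are supported in $\operatorname{supp}\zeta$, and they and their $x$-derivatives are uniformly bounded.

Suppose that $|p_c(t)|\ge Q_k(t)/8>0$, and put $\eta=\kappa_k[h](t)/|p_c(t)|$. At $t$, both $\partial q_c$ and $\partial p_c^{(l)}$, $l\le8$, are at most $\kappa_k[h](t)$. Each $\lambda_l$ is a fixed polynomial in $p_c'/p_c,\dots,p_c^{(l)}/p_c$. Using (6) and $e^{-m\beta}=e^{\beta x}/|p_c|$, we obtain
$$|\lambda_l|\lesssim_k1,\qquad\partial\lambda_l\lesssim_k\eta,\qquad\partial x\le\Omega_k^{1/2}\eta,\qquad\partial\theta\le2e\,\Omega_k\eta.$$
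At such a time, for $i\le8$,
$$|D_a^iE_a|\lesssim_k\Omega_k^{i/2},\qquad\partial D_a^iE_a\lesssim_k\Omega_k^{1+i/2}\kappa_k[h](t)/Q_k(t).\tag{9}$$

*Step 5: The maps $w_a$.* Set
$$w_a=f_\pm G_cE_a$$
where $p_c\ne0$, and $w_a=0$ elsewhere. By (a), $w_a$ is smooth. The construction commutes with translations and sends $0$ to $0$.

If $Q_0(t)>0$, then $|w_\pm(t)|=f_\pm(t)$. If $Q_0(t)=0$, both sides vanish. This proves (i). From (a), (b), (8) and (9), we also have at every $t$
$$|w(t)|\lesssim Q_0(t),\qquad|D_a^8w_a(t)|\lesssim_k\Omega_k^4\,Q_0(t).\tag{10}$$

It remains to bound the increments. If $Q_0(t)=0$, then the value of $Q_0(t)$ for $v+\tau h$ is $\lesssim|\tau|[h](t)$, and (10) gives both required bounds.

Suppose then that $Q_0(t)>0$, and let $k_*$ be the lowest peak at $t$. For small $|\tau|$, two kinds of clocks have $w_a=0$ near $t$:

- clocks of level greater than $k_*$, by (c);
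- clocks with $|p_c(t)|<Q_k(t)/8$, by (a) and continuity.

For all other clocks, (9) applies. For every level $k\le k_*$, (5) lets us replace $Q_k(t)$ by $Q_0(t)$ in the denominators of (b) and (9).

The gate $G_c$ is a product of $\lesssim_k1$ factors, each bounded by one. Hence, for $k\le k_*$ and $l\le8$,
$$|G_c^{(l)}(t)|\lesssim_k1,\qquad\partial G_c^{(l)}(t)\lesssim_k[h](t)/Q_0(t).$$
Apply $\partial$ to
$$D_a^8w_a=\sum_{i=0}^8\binom8i(f_\pm G_c)^{(8-i)}D_a^iE_a.$$
Each factor $1/Q_0(t)$ is cancelled by the bound (8) on $f_\pm^{(l)}$. This proves (iii).

For (ii), let $G=(G_c)$ range over levels at most $k_*$. Its partial derivative with respect to any one $\alpha_c$ has Euclidean norm at most one, so $\partial G\le\sum_c\partial\alpha_c$. Therefore
$$\partial w(t)\lesssim[h](t)+Q_0(t)\Big(\sum_c\partial\alpha_c+\sum_a\partial E_a\Big)\lesssim\Big(1+\sum_{k\ge0}C^k\kappa_k\Omega_k\Big)[h](t).$$
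Here $c$ runs over levels at most $k_*$, and $a$ over the labels not discarded above. The last series equals $K\sum_k(C\Lambda)^k\kappa_k$, which converges for every $\Lambda$. ∎

### B. A Causal Filter Bank

Let a hat denote the Laplace transform. Put $\Theta(s)=s/(1+s)^2$, and write $h_\nu(t)=h(2^{-\nu}t)$ for $\nu\in\mathbb Z$. We repeatedly use
$$\sum_{\nu\in\mathbb Z}\min\{2^{-\nu}x,\,2^\nu/x\}^2\le3\qquad(x>0).\tag{11}$$

**Lemma 2.** There is a real smooth function $\Psi$, supported in $[4,30]$, such that $\Psi*h\in\mathcal V$ for all $h\in\mathcal L_2^1$ and
$$\sum_\nu2^{-\nu}\int_{\mathbb R}[\Psi*h_\nu](t)^2\,dt\lesssim\|h\|^2,\tag{12}$$
$$\sum_\nu\Theta(2^{-\nu}s)\,2^{-\nu}s\,\hat\Psi(2^{-\nu}s)=1\qquad(s\in j\mathbb R\setminus\{0\}).\tag{13}$$

*Proof:* Let $\phi$ be the standard bump function on $[4,5]$ with integral one. It satisfies $|\phi^{(i)}|\le C^{i+1}(i!)^2$. Put $\Phi=1-(1-\hat\phi)^3$.

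The function $\Phi(s)-\Phi(2s)$ is the transform of a smooth function supported in $[4,30]$, and it vanishes to third order at $0$. It therefore equals $s^3\hat\psi(s)$ for a smooth $\psi$ supported in $[4,30]$. Define $\hat\Psi=s(1+s)^2\hat\psi$. Then $\Theta(s)s\hat\Psi(s)=\Phi(s)-\Phi(2s)$, and (13) follows by telescoping.

The derivatives of $\Psi$ obey bounds of the same form as those of $\phi$. Hence $\Psi*h\in\mathcal V$, and
$$|\omega|^i|\hat\Psi(j\omega)|\le A_i\min\{|\omega|,1/|\omega|\},\qquad A_i=C^{i+1}(i!)^2.$$
By Plancherel's theorem and (11), $\sum_\nu2^{-\nu}\|\Psi^{(i)}*h_\nu\|^2\le3A_i^2\|h\|^2$. The Sobolev inequality on intervals of length six gives
$$\int_{\mathbb R}[v]^2\lesssim\sum_i4^{-i^2}\big(\|v^{(i)}\|^2+\|v^{(i+1)}\|^2\big).$$
Since $\sum_i4^{-i^2}(A_i^2+A_{i+1}^2)<\infty$, (12) follows. ∎

### C. Proof of Theorem 1

It suffices to treat $n=2$. The general case follows by adding zero inputs and composing two-channel multiplexers along a binary tree of depth $\lceil\log_2n\rceil$.

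*Step 1: Frequency windows.* Take one copy of the labels for each input channel. Number all labels $a=1,2,\dots$ in order of nondecreasing level, so that $a\lesssim_k1$ at level $k$. Set
$$\omega_a=\Big(1+\frac1{2a}\Big)\Omega_k,\qquad\gamma_a=\frac1{10a^2},\qquad J_a=\{\omega:|\omega-\omega_a|\le\gamma_a\Omega_k\}.$$
The intervals $J_a/\Omega_k$ are disjoint subsets of $(1,2)$, and each $\Omega_k$ is a power of two. Thus the windows $2^\nu J_a$, over all $\nu$ and $a$, are pairwise disjoint.

*Step 2: Modulation and detection.* Let $\mathcal H$ be the Hilbert space of square-summable families $(w_{\nu,a})$ of complex $\mathcal L_2$ signals. For each channel $u$ of the input, apply Lemma 1 to $v=\Psi*u_\nu$, using that channel's labels, and put $w_{\nu,a}(t)=w_a(2^\nu t)$.

This defines a time-invariant map $\boldsymbol W:\mathcal L_2^2\to\mathcal H$. It is causal, because Lemma 1 looks ahead by at most $3$ while $\Psi$ delays by at least $4$. By Lemma 1 and (12),
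$$\|\Delta w\|\lesssim C_\Lambda K\|\Delta u\|,\tag{14}$$
$$\sum_\nu\int_{\mathbb R}(2^{-\nu}\omega-\omega_a)^{16}\,|\Delta\hat w_{\nu,a}(j\omega)|^2\,d\omega\lesssim_k\Omega_k^{10}\|\Delta u\|^2.\tag{15}$$

Define $\boldsymbol R:\mathcal H\to\mathcal L_2^2$, channel by channel, by
$$\boldsymbol Rw=\tfrac12\sum_\nu\boldsymbol\Theta_\nu\big(|w_{\nu,+}|-|w_{\nu,-}|\big),$$
where $\boldsymbol\Theta_\nu$ has transfer function $\Theta(2^{-\nu}s)$. This map is causal and time-invariant. The Cauchy–Schwarz inequality in frequency and (11) give $\|\boldsymbol R\|_{\mathrm I}\lesssim1$.

The signal $(\Psi*u_\nu)'(2^\nu t)$ is $u$ filtered by $2^{-\nu}s\hat\Psi(2^{-\nu}s)$. Lemma 1(i) and (13) therefore yield
$$\boldsymbol R\boldsymbol W=\boldsymbol I.\tag{16}$$

*Step 3: Band-pass filters.* For a label of level $k$, put $\xi=(\omega-\omega_a)\Omega_k^{-3/4}$ and
$$Y_a(j\omega)=\frac\omega{\omega_a}(1+j\xi)^{-9},\qquad B_a=1-(1-Y_a)^8.$$
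These are stable proper rational functions with complex coefficients. Since $\omega/\omega_a=1+\varepsilon\xi$ with $0<\varepsilon\le1$, we have $|Y_a|\lesssim1$ and $|1-Y_a|\lesssim|\xi|$. Hence
$$|B_a|\lesssim|Y_a|\lesssim1,\qquad|1-B_a^2|\lesssim|\xi|^8.$$

Let $x=|\omega|/\omega_a$. Outside $J_a$ we have $|\xi|\ge\frac14\gamma_a\Omega_k^{1/4}\max\{x,1\}$. Since $1/\gamma_a\lesssim_k1$,
$$|B_a(j\omega)|\lesssim_k\Omega_k^{-9/4}\min\{x,1/x\}\qquad(\omega\notin J_a),\tag{17}$$
$$|1-\mathbf 1_{J_a}(\omega)B_a(j\omega)^2|\lesssim_k|\xi|^8\qquad(\omega\in\mathbb R).\tag{18}$$

Let $\boldsymbol B_{\nu,a}$ have transfer function $B_a(2^{-\nu}s)$. Define the transmitting and receiving banks
$$\boldsymbol Hw=2\operatorname{Re}\sum_{\nu,a}\boldsymbol B_{\nu,a}w_{\nu,a},\qquad\boldsymbol Ay=(\boldsymbol B_{\nu,a}y)_{\nu,a}.$$
For the estimates only, split each filter into its parts inside and outside $2^\nu J_a$. This gives $\boldsymbol H=\boldsymbol H_{\rm in}+\boldsymbol H_{\rm out}$ and $\boldsymbol A=\boldsymbol A_{\rm in}+\boldsymbol A_{\rm out}$ on the whole time axis.

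Disjointness of the windows gives $\|\boldsymbol H_{\rm in}\|,\|\boldsymbol A_{\rm in}\|\lesssim1$. By (17), (11) and the Cauchy–Schwarz inequality,
$$\|\boldsymbol H_{\rm out}\|^2+\|\boldsymbol A_{\rm out}\|^2\le\sum_kC^{k+1}\Omega_k^{-9/2}.\tag{19}$$

Because the windows are disjoint and consist of positive frequencies, $\boldsymbol A_{\rm in}\boldsymbol H_{\rm in}$ acts on component $(\nu,a)$ by the multiplier $\mathbf 1_{J_a}B_a^2$, evaluated at frequency $2^{-\nu}\omega$. By (15) and (18), for $w=\boldsymbol Wu$,
$$\|(\boldsymbol I-\boldsymbol A_{\rm in}\boldsymbol H_{\rm in})\Delta w\|^2\le\sum_kC^{k+1}\Omega_k^{-12}\Omega_k^{10}\,\|\Delta u\|^2.\tag{20}$$

The constants in (19) and (20) do not depend on $\Lambda$. Fix $\Lambda$ so large that both series converge, and from now on treat it as an absolute constant. Then $\boldsymbol H$ and $\boldsymbol A$ are bounded, causal and time-invariant.

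The error map $\boldsymbol Z=(\boldsymbol I-\boldsymbol A\boldsymbol H)\boldsymbol W$ is also causal and time-invariant. By (14), (19) and (20),
$$\|\boldsymbol Z\|_{\mathrm I}\lesssim K^{-1}+K^{-9/4}K\lesssim K^{-1}.$$

*Step 4: Exact decoding.* Fix $K$ so large that $\|\boldsymbol R\|_{\mathrm I}\|\boldsymbol Z\|_{\mathrm I}\le\frac12$, and set $\boldsymbol M=\boldsymbol H\boldsymbol W$. This is a stable time-invariant system with two inputs and one output.

For $y\in\mathcal L_2^1$, let $\boldsymbol Ny$ be the unique fixed point of the contraction
$$u\mapsto\boldsymbol R(\boldsymbol Ay+\boldsymbol Zu).$$
Then $\boldsymbol N0=0$ and $\|\boldsymbol N\|_{\mathrm I}\le2\|\boldsymbol R\|_{\mathrm I}\|\boldsymbol A\|$. The Picard iterates starting from zero are causal and time-invariant in $y$, and hence so is $\boldsymbol N$.

If $y=\boldsymbol Mu$, then $\boldsymbol Ay+\boldsymbol Zu=\boldsymbol Wu$. By (16), $u$ is the fixed point. Thus $\boldsymbol N\boldsymbol M=\boldsymbol I$ on $\mathcal L_2^2$, and by causality on $\mathcal L_{2e}^2$. ∎
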